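# TWO-SEQUENCE KRASNOSELSKII–MANN AND HALPERN-TYPE ITERATIONS FOR UNIFORMLY CONTINUOUS PSEUDOCONTRACTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogwo, Iyiola and Shehu introduced two iterations with an auxiliary sequence for nonexpansive mappings in Hilbert spaces. We extend their convergence theorems to pseudocontractions, for which the ordinary Krasnoselskii–Mann iteration can fail, and to Banach spaces. For a uniformly continuous pseudocontraction of a bounded closed convex set in any Banach space, the residuals of their first iteration tend to zero whenever the steps tend to zero and have divergent sum. If the set is compact and the mapping is Hölder continuous, the steps $1/(k+1)$ give norm convergence, with no assumption on the norm. For nonexpansive mappings in Hilbert spaces we find the necessary and sufficient step condition for weak convergence. For a relaxed form of the Halpern-type iteration we prove strong convergence in uniformly smooth spaces, for uniformly continuous pseudocontractions with a fixed point. The conditions there restrict the sizes of the parameters but not their variation.

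**Keywords.** Pseudocontractive mappings, Krasnoselskii–Mann iteration, Halpern iteration, Asymptotic regularity, Banach spaces.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $T:C\to C$. We wish to approximate a point of
$$F(T):=\{x\in C: Tx=x\}.$$
Put $A:=I-T$. The mapping $T$ is a *pseudocontraction* if
$$\|x-y\|\le\|x-y+t(Ax-Ay)\|\qquad(x,y\in C,\ t>0).\tag{1.1}$$
This class contains the nonexpansive mappings, and its fixed point problems are equations $Ax=0$ with $A$ accretive.

For nonexpansive $T$, the Krasnoselskii–Mann (K-M) iteration
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k\tag{1.2}$$
is well understood. If $F(T)\ne\emptyset$ and $\sum\alpha_k(1-\alpha_k)=\infty$, it converges weakly in uniformly convex spaces with a Fréchet differentiable norm (Reich [18]). Baillon and Bruck [1] and Cominetti, Soto and Vaisman [7] bounded its residuals in all normed spaces. Halpern [10] obtained strong convergence by adding an anchor with weights $\beta_k$. Suzuki [20] showed that for averaged mappings, in a class of spaces containing the uniformly smooth ones, it suffices that $\beta_k\to0$ and $\sum\beta_k=\infty$.

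For Lipschitz pseudocontractions, (1.2) can fail on a compact convex subset of the plane (Chidume and Mutangadura [5]). Ishikawa [11] obtained convergence on compact convex subsets of Hilbert spaces by evaluating $T$ twice per step. Methods with one evaluation are also known for Lipschitz monotone problems in the Euclidean setting [4, 13, 17].

The closest result in general Banach spaces is due to Chidume and Zegeye [6], who studied Bruck's regularized iteration [3]
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k-\alpha_k\theta_k(x_k-x_0).\tag{1.3}$$
They proved that $x_k-Tx_k\to0$ for Lipschitz pseudocontractions with a fixed point or a bounded domain; rates appear in [12]. Their hypotheses include $\theta_k\to0$, $\sum\alpha_k\theta_k=\infty$, $\alpha_k=o(\theta_k)$, and the variation condition $\theta_{k-1}/\theta_k-1=o(\alpha_k\theta_k)$. For convergence of the iterates they also require a uniformly Gâteaux differentiable norm and a fixed point property.

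Recently Ogwo, Iyiola and Shehu [15] introduced two schemes with an auxiliary sequence. Both are instances of
$$\begin{cases}\tilde x_k=\beta_ku+(1-\beta_k)x_k,\qquad \tilde z_k=\beta_ku+(1-\beta_k)z_k,\\ y_k=(1-\gamma_k)\tilde x_k+\gamma_k\tilde z_k,\\ x_{k+1}=(1-\lambda_k)y_k+\lambda_kTy_k,\\ z_{k+1}=(1-\gamma_k)\tilde z_k+\gamma_k\tilde x_k,\end{cases}\tag{1.4}$$
where $u,x_0,z_0\in C$ and all parameters lie in $[0,1]$. They treat nonexpansive mappings with a fixed point in a Hilbert space. Their Theorem 3.3 gives weak convergence when $\beta_k=0$ and $\gamma_k=\lambda_k=\alpha_k$ stays in a compact subset of $(0,1)$. Their Theorem 3.7 gives strong convergence when $u=x_0$, $\lambda_k=1$, $\gamma_k$ stays in such a subset, $\beta_k\to0$ and $\sum\beta_k=\infty$.

Our motivation is that the auxiliary sequence damps oscillations in every norm, and that this damping persists as the steps shrink. This leads to four results.

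1. In every Banach space, the first scheme satisfies $x_k-Tx_k\to0$ for every uniformly continuous pseudocontraction of a bounded set $C$, provided only that $\alpha_k\to0$ and $\sum\alpha_k=\infty$ (Theorem 3.6). Compared with [6], there is no Lipschitz condition, no anchor and no variation condition. The steps do not depend on the modulus of continuity.
2. If $F(T)\neq\emptyset$ and a summability condition holds, the iterates converge weakly in a class of spaces that includes $L^p$, $1<p<\infty$. For compact $C$ they converge in norm in every Banach space (Theorem 3.7, Corollary 3.8). Thus the conclusion of Ishikawa's theorem holds for this scheme, with one evaluation per step and any norm.
3. For nonexpansive mappings, the step condition of [15, Theorem 3.3] can be replaced by $\sum\alpha_k(1-\alpha_k)=\infty$, and by nothing weaker (Theorem 3.7, Remark 3.9).
4. Theorem 3.13 extends [15, Theorem 3.7] to uniformly smooth spaces and, with $\lambda_k=\gamma_k$ suitably small, to uniformly continuous pseudocontractions. In the Lipschitz case it needs only the three size conditions of [6] listed above.

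We know of no earlier explicit single-loop iteration with property 1, or with the norm convergence in property 2.

Several ideas come from earlier work. For small steps the first scheme follows the system $\dot x=z-x-Ax$, $\dot z=x-z$. This is the "heavy anchor" system of Gadjov and Pavel [9], who proved its convergence for monotone games in $\mathbb R^n$ by a quadratic Lyapunov function. Such a function is unavailable in a general norm. Instead we compare iterates by means of random walks, an idea introduced for (1.2) in [1, 7]. The passages from vanishing residuals to convergence adapt standard arguments [6, 18, 21].

Section 2 collects known tools. Section 3 contains the algorithms and their analysis, and Section 4 concludes.

## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The space $X$ has the *Opial property* if $x_k\rightharpoonup p$ implies $\liminf\|x_k-p\|<\liminf\|x_k-q\|$ for all $q\ne p$. Hilbert spaces have this property.

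If $X$ is smooth, with normalized duality mapping $J$, then (1.1) is equivalent to $\langle Ax-Ay,J(x-y)\rangle\ge0$, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
If $X$ is uniformly smooth, $J$ is uniformly continuous on bounded sets.

For uniformly continuous $T$, put
$$\omega(t):=\sup\{\|Ax-Ay\|:x,y\in C,\ \|x-y\|\le t\}.$$
Then $\omega(0+)=0$. Since $C$ is convex, $\omega$ is finite and $\omega(st)\le(1+s)\omega(t)$ for $s,t\ge0$. In particular, $A$ is bounded on bounded sets.

**Lemma 2.1** ([8, 14]; see also [19]). *Let $T$ be a continuous pseudocontraction and $u\in C$. For each $t\in(0,1)$ there is a unique $q_t\in C$ with $q_t=tu+(1-t)Tq_t$. If $X$ is uniformly smooth and $F(T)\ne\emptyset$, then $q_t$ converges strongly as $t\to0$ to a point $Qu\in F(T)$. In a Hilbert space, $Qu=P_{F(T)}u$.*

**Lemma 2.2** ([21]). *Suppose that $a_k\ge0$ and $a_{k+1}\le(1-\beta_k)a_k+\beta_kh_k+e_k$, where $\beta_k\in[0,1]$, $\sum\beta_k=\infty$, $\limsup h_k\le0$, $e_k\ge0$ and $\sum e_k<\infty$. Then $a_k\to0$.*

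The next three facts are standard. We include their short proofs.

**Lemma 2.3.** *Let $X$ be uniformly convex or have the Opial property, and let $T$ be a continuous pseudocontraction. If $w_k\in C$, $w_k\rightharpoonup p$ and $Aw_k\to0$, then $p\in F(T)$.*

*Proof.* Lemma 2.1 with $t=1/2$ defines $R=(I+A)^{-1}:C\to C$, and $F(R)=F(T)$. By (1.1), $R$ is nonexpansive and $\|w-Rw\|\le\|Aw\|$. In the stated spaces, weak limits of approximate fixed point sequences of a nonexpansive mapping are fixed points [2, 16]. ∎

**Lemma 2.4.** *Let $X$ be uniformly smooth, let $T$ be a continuous pseudocontraction with a fixed point, and let $q=Qu$. If $\{w_k\}\subset C$ is bounded and $Aw_k\to0$, then $\limsup\langle u-q,J(w_k-q)\rangle\le0$.*

*Proof.* We have $t(u-q_t)=(1-t)Aq_t$ and $\langle Aq_t,J(w_k-q_t)\rangle\le\langle Aw_k,J(w_k-q_t)\rangle\to0$. So the assertion holds with $q_t$ in place of $q$. Let $t\to0$ and use the uniform continuity of $J$ on bounded sets. ∎

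**Lemma 2.5.** *Let $T$ be a uniformly continuous pseudocontraction, $p\in F(T)$, $\alpha\in[0,1]$ and $T_\alpha=I-\alpha A$. With $K_0=2+2\omega(1)$, for $y,y'\in C$,*
$$\begin{aligned}\|T_\alpha y-T_\alpha y'\|&\le\|y-y'\|+\alpha\omega(\alpha\|Ay\|)+\alpha\omega(\alpha\|Ay'\|)\\&\le\|y-y'\|+K_0\alpha\omega(\alpha)\,(1+\|y-p\|+\|y'-p\|).\end{aligned}$$

*Proof.* For the first inequality, apply (1.1) with $t=\alpha$ to $T_\alpha y$ and $T_\alpha y'$. For the second, use $\omega(st)\le(1+s)\omega(t)$ and $\|Ay\|\le\omega(\|y-p\|)$. ∎

## 3. PROPOSED METHOD

We keep the first algorithm of [15] unchanged and propose to run it under the following hypotheses.

**Assumption 3.1.** $F(T)\ne\emptyset$, $\sum\alpha_k(1-\alpha_k)=\infty$, and one of the following holds.

- **(a)** $T$ is nonexpansive.
- **(b)** $T$ is a uniformly continuous pseudocontraction, $\alpha_k\to0$, and $\sum\alpha_k\omega(\alpha_k)<\infty$.
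- **(c)** $X$ is a Hilbert space, $T$ is a pseudocontraction, $A$ is $L$-Lipschitz, and $\alpha_k\le\frac1{2(L+2)^2}$ for all large $k$.
- **(d)** $X$ is a Hilbert space, $C$ is bounded, $T$ is a continuous pseudocontraction, and $\sum\alpha_k^2<\infty$.

**Algorithm 3.2.** *Two-sequence K-M iteration* [15].

**Initialization:** Choose $x_0,z_0\in C$ and $\{\alpha_k\}\subset[0,1]$.

**Iteration:** For $k\ge0$, set
$$\begin{cases}y_k=(1-\alpha_k)x_k+\alpha_kz_k,\\x_{k+1}=(1-\alpha_k)y_k+\alpha_kTy_k,\\z_{k+1}=(1-\alpha_k)z_k+\alpha_kx_k.\end{cases}\tag{3.1}$$

We begin with three estimates, stated so that they also serve the anchored algorithm.

**Lemma 3.3.** *Let $T$ be nonexpansive and $\operatorname{diam}C\le D<\infty$. Run (1.4) with $\beta_k=0$ in one of the following cases:*

- *(I) $\lambda_k=\gamma_k$ for all $k$;*
- *(II) $\lambda_k=1$ and $a\le\gamma_k\le1-a$ for all $k$, where $a>0$.*

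*Then*
$$\|x_n-z_n\|+\|x_n-Tx_n\|\le cD\Big(\sum_{k<n}\gamma_k(1-\gamma_k)\Big)^{-1/2},\tag{3.2}$$
*where $c$ is absolute in case (I) and depends only on $a$ in case (II).*

*Proof.* All constants below have the dependence just described.

*Step 1: reduction to a Markov chain.* Write $\zeta_k(1)=x_k$ and $\zeta_k(0)=z_k$, and let $\oplus$ denote addition modulo 2. To step $k$ attach four independent Bernoulli variables, called coins: $B,B'$ with mean $\lambda_k$, and $S,S'$ with mean $\gamma_k$. For $\sigma\in\{0,1\}$ the iteration reads
$$\zeta_{k+1}(\sigma)=\mathbb E\,T^{\sigma B}\bar\zeta_k(\sigma),\qquad\bar\zeta_k(\sigma):=\mathbb E\,\zeta_k(\sigma\oplus S).\tag{3.3}$$
For $w\in C$ put $d_0(w;k,\sigma)=\|w-\zeta_k(\sigma)\|$. For $j\ge1$ define
$$d_j(w;0,\sigma)=D,\qquad d_j(w;k+1,\sigma)=\mathbb E\,d_{j-\sigma B}(w;k,\sigma\oplus S).$$
These functions are convex in $w$ and take values in $[0,D]$. We claim that
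$$d_j(Tw;k,\sigma)\le d_{j+1}(w;k,\sigma)\qquad(j\ge0).\tag{3.4}$$

This is clear for $k=0$. For $j\ge1$, it passes from $k$ to $k+1$ by the definition. For $j=0$, (3.3) gives
$$d_0(Tw;k+1,\sigma)\le\mathbb E\|Tw-T^{\sigma B}\bar\zeta_k(\sigma)\|.$$
When $\sigma B=1$, the norm is at most $\mathbb E_S\,d_0(w;k,\sigma\oplus S)$ by nonexpansiveness. When $\sigma B=0$, it is at most $\mathbb E_S\,d_1(w;k,\sigma\oplus S)$ by the induction hypothesis. Averaging over $B$ proves (3.4).

For $j\ge0$ define
$$U_k(\sigma,\sigma',j)=U_k(\sigma',\sigma,-j):=d_j(\zeta_k(\sigma);k,\sigma').$$
Then, for all $j\in\mathbb Z$,
$$U_{k+1}(\sigma,\sigma',j)\le\mathbb E\,U_k(\sigma\oplus S,\ \sigma'\oplus S',\ j+\sigma B-\sigma'B').\tag{3.5}$$
For $j\ge1$, expand $d_j$ by its definition using $B',S'$. Then treat the first argument by (3.3), convexity, (3.4), and convexity again. The case $j\le-1$ is symmetric. For $j=0$, start from $\mathbb E\|T^{\sigma B}\bar\zeta_k(\sigma)-T^{\sigma'B'}\bar\zeta_k(\sigma')\|$. Use nonexpansiveness if the exponents agree and (3.4) if they differ, and finish by convexity.

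Consider the Markov chain on triples $(\sigma,\sigma',j)$ which runs through the indices $n,n-1,\dots$ with the transitions in (3.5), using fresh coins at each step. The functions $U_k$ vanish on $\Delta=\{\sigma=\sigma',\ j=0\}$. Iterating (3.5) up to the first visit to $\Delta$ gives
$$U_n(\sigma,\sigma',j)\le D\,\mathbb P(\text{the chain avoids }\Delta\text{ at the indices }n,\dots,0).\tag{3.6}$$
Moreover, $\|x_n-z_n\|=U_n(1,0,0)$, and $\|Tx_n-x_n\|\le U_n(1,1,1)$ by (3.4).

*Step 2: a martingale.* Extend the parameters to $k<0$ by $\gamma_k=1/2$, with $\lambda_k$ as in (I) or (II), so that the chain runs forever. We choose a bounded solution of
$$\delta_{k+1}=\lambda_k+(1-2\gamma_k)\delta_k.$$
In case (I) take $\delta_k\equiv1/2$. In case (II) take $\delta_k=1$ for $k\le0$; then $|\delta_k|\le1/(2a)$ by induction.

At index $k$ put $M=j+\delta_k(\sigma-\sigma')$. In the step from $k+1$ to $k$, $M$ changes by $\xi-\xi'$, where
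$$\xi=\sigma B+\delta_k(\sigma\oplus S)-\delta_{k+1}\sigma$$
and $\xi'$ is the same expression with primes. For either value of $\sigma$,
$$\mathbb E\xi=\gamma_k\delta_k,\qquad\operatorname{Var}\xi=\sigma\lambda_k(1-\lambda_k)+e_k,\qquad e_k:=\delta_k^2\gamma_k(1-\gamma_k).$$
Thus $M$ is a martingale whose increments have conditional variance between $2e_k$ and $10e_k$. The increments are bounded by $K$, where $K=3/2$ in case (I) and $K=2+2/a$ in case (II). Both initial states from Step 1 satisfy $|M|\le K$.

We say that step $k$ has *duration* $e_k$, and put $\tau=\sum_{k=0}^{n-1}e_k$. In case (II), $|\delta_k|<1/2$ implies $\delta_{k+1}>1/2$, so $e_k+e_{k+1}\ge a(1-a)/4$. Hence, in both cases, $\sum_{k=0}^{n-1}\gamma_k(1-\gamma_k)\le c(1+\tau)$. Since the left side of (3.2) is at most $2D$, it suffices to bound the probability in (3.6) by $c/\sqrt\tau$ when $\tau\ge1$.

*Step 3: a uniform chance of reaching $\Delta$.* A *trial* starts at any index from a state with $|M|\le K$, and ends as soon as its duration reaches $t_0$. We show that for suitable constants $t_0,c_0>0$, each trial visits $\Delta$ with probability at least $c_0$.

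In case (II), $|j|$ is initially bounded by a constant. Each step changes $j$ by $\sigma-\sigma'$, and each choice of the new pair $(\sigma,\sigma')$ has probability at least $a^2$. Choose $(0,1)$, $(1,0)$ or $(0,0)$ according as the new $j$ is positive, negative or zero. This reaches $\Delta$ in at most $|j|+2$ steps. Since the $e_k$ are bounded, the claim follows.

In case (I), $2M$ is an integer, $|2M|\le3$ initially, and $M=0$ exactly on $\Delta$. Call step $k$ *high* if $\gamma_k>1/2$, and *low* otherwise. The *default* value of a coin is 1 at a high step and 0 at a low step. A coin takes the other, *exceptional*, value with probability $p_k=\min(\gamma_k,1-\gamma_k)\in[4e_k,8e_k]$. A step with only default coins preserves $M$. It switches both $\sigma$ and $\sigma'$ if it is high, and neither if it is low.

Take $t_0=3$, so that $12\le\sum p_k\le25$ over the trial. Sort the steps into four classes, by type (high or low) and by the parity of the number of preceding high steps in the trial. One class has $\sum p_k\ge3$. It therefore contains three successive groups of steps, each with $\sum p_k\ge1/2$. With default coins, $\sigma$ has the same value just before every step of this class. An exceptional $S$ switches that value for all later steps of the class.

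Put $s=1$ if the class is low and $s=-1$ if it is high. A single exceptional coin at a step of the class changes $2\xi$ from its default value as follows. An exceptional $S$ adds $s$ if $\sigma=0$, and $-s$ if $\sigma=1$. An exceptional $B$ adds $2s$ if $\sigma=1$. Hence the following successive exceptional coins produce the stated total changes.

| Value of $\sigma$ before the first one | $s$ | $2s$ | $3s$ |
|---|---|---|---|
| $1$ | $B,S$ | $B$ | $B,B,S$ |
| $0$ | $S$ | $S,B,S$ | $S,B$ |

If $sM<0$, one of these words brings $M$ to zero. If $sM>0$, use the primed coins instead. Place the $i$-th letter of the word at any step of the $i$-th group, and let all other coins of the trial be default. Different placements give disjoint events. Since $1-p\ge4^{-p}$ on $[0,1/2]$, their total probability is at least $c_0=2^{-3}4^{-100}$.

*Step 4: repeated trials.* After each trial, run the chain until $|M|\le K$, and then begin the next trial. Let $\rho$ be the duration of such a return, started from $M=\mu$. We claim that
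$$\mathbb E\min(\rho,\tau)\le(K+2)|\mu|\sqrt\tau.\tag{3.7}$$
This is trivial unless $K<|\mu|<\sqrt\tau$, and by symmetry we may assume $\mu>0$. Stop $M$ when it leaves $(K,\sqrt\tau)$. The stopped martingale lies in $[0,\sqrt\tau+K]$, so its second moment is at most $(\sqrt\tau+K)\mu$. By the lower variance bound, the expected duration until exit is at most $(\sqrt\tau+K)\mu/2$. By optional stopping, the exit is at the upper end with probability at most $\mu/\sqrt\tau$. These two bounds give (3.7).

A trial has bounded duration, so the upper variance bound shows that $\mathbb E|M|$ at its end is bounded. Consequently a trial together with the following return has duration whose truncation at $\tau$ has conditional expectation at most $c\sqrt\tau$.

Let $\Theta$ be the total duration until the first visit to $\Delta$. The first $i$ trials all fail with probability at most $(1-c_0)^i$. Since $t\mapsto\min(t,\tau)$ is subadditive,
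$$\mathbb E\min(\Theta,\tau)\le c\sqrt\tau\sum_{i\ge0}(1-c_0)^i.$$
The probability in (3.6) is at most $\mathbb P(\Theta\ge\tau)\le c/(c_0\sqrt\tau)$. ∎

The preceding proof cancels $T$ from both terms of a difference, which is not possible for a pseudocontraction. The next estimate uses only (1.1) and the delay created by $z_k$.

**Lemma 3.4.** *Let $T$ be a uniformly continuous pseudocontraction, and run (1.4) with $\gamma_k=\lambda_k=\alpha_k$. Let $m<n$ and $\tau:=\sum_{k=m}^{n-1}\alpha_k\ge1$. Suppose that $\{u,x_k,z_k:m\le k\le n\}$ has diameter at most $D$ and that, for $m\le k<n$,*
$$\alpha_k\le h,\qquad\beta_k\le b\alpha_k,\qquad\max\{bD,\ \|x_k-z_k\|,\ \|Ay_k\|\}\le V.$$
*For $\theta\in(0,1)$ put*
$$\varepsilon=bD+5hV+\omega(5hV),\qquad r=\theta D+\frac\varepsilon\theta+De^{-\theta^2\tau/2}.$$
*Then*
$$\|x_n-z_n\|\le17r,\qquad\|x_n-Tx_n\|\le32r+\omega(14r).\tag{3.8}$$
*In particular, if the iterates are bounded, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\beta_k=o(\alpha_k)$, then $x_k-z_k\to0$ and $x_k-Tx_k\to0$.*

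*Proof. Step 1: interpolation.* Steps with $\alpha_k=0$ change nothing and may be deleted. Let $x(t),z(t)$, $0\le t\le\tau$, be the piecewise affine curves with values $x_k,z_k$ at $t=\sum_{j=m}^{k-1}\alpha_j$. On the interval belonging to step $k$,
$$\|x(t)-x_k\|\le3hV,\qquad\|z(t)-z_k\|\le2hV,\qquad\|y_k-x_k\|\le2hV.$$
There, $x'$ differs from $z_k-x_k-Ay_k$ by at most $bD$, and $z'$ differs from $x_k-z_k$ by at most $bD$. Hence, away from the nodes,
$$\|x'-(z-x-Ax)\|\le\varepsilon,\qquad\|z'-(x-z)\|\le\varepsilon.\tag{3.9}$$
Set $x(t)=z_m$ for $t<0$, and write $d(t,s)=\|x(t)-x(s)\|\le D$. Integrating the second inequality in (3.9) gives
$$\|z(t)-\bar z(t)\|\le\varepsilon,\qquad\bar z(t):=\int_0^\infty e^{-\rho}x(t-\rho)\,d\rho\qquad(0\le t\le\tau).\tag{3.10}$$

*Step 2: an inequality for $d$.* Fix $0<s<t\le\tau$, and put $\delta=t-s$ and $\varphi(\rho)=d(\rho+\delta,\rho)$ for $0\le\rho\le s$. If neither $\rho$ nor $\rho+\delta$ is a node, then for small $\eta>0$, (3.9) and (1.1) with parameter $\eta/(1+\eta)$ give
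$$\varphi(\rho-\eta)\ge(1+\eta)\varphi(\rho)-\eta\|z(\rho+\delta)-z(\rho)\|-2\eta\varepsilon.$$
By (3.10), $\varphi'\le-\varphi+\|\bar z(\rho+\delta)-\bar z(\rho)\|+4\varepsilon$ almost everywhere. Since $\varphi$ is Lipschitz,
$$d(t,s)\le4\varepsilon+De^{-s}+\int_0^se^{-\rho_0}\|\bar z(t-\rho_0)-\bar z(s-\rho_0)\|\,d\rho_0.\tag{3.11}$$
The identity $\bar z(t)=e^{-\delta}\bar z(s)+\int_0^\delta e^{-\rho}x(t-\rho)\,d\rho$ yields
$$\bar z(t)-\bar z(s)=\int_0^\delta\!\!\int_0^\infty e^{-\rho_1-\rho_2}\big(x(t-\rho_1)-x(s-\rho_2)\big)\,d\rho_2\,d\rho_1.\tag{3.12}$$
The same formula holds with both $t$ and $s$ shifted by $-\rho_0$.

Regard $\rho_0,\rho_1,\rho_2$ as independent exponential variables with mean 1, and put
$$t'=t-\rho_0-\rho_1,\qquad s'=s-\rho_0-\rho_2,\qquad\delta'=(t'-s')\mathbf 1_{\{\rho_1<\delta\}}\ge0.$$
Then (3.11) and (3.12) give
$$d(t,s)\le4\varepsilon+\mathbb E\Phi,\qquad\Phi:=D\mathbf 1_{\{\rho_0>s\}}+d(t',s')\mathbf 1_{\{\rho_0\le s,\ \rho_1<\delta\}}.\tag{3.13}$$

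*Step 3: a barrier.* Let $\psi(0)=0$ and $\psi(\delta)=1-(1-\theta^2)e^{-\theta\delta}$ for $\delta>0$. Direct integration gives
$$\mathbb E\psi(\delta')=\int_0^\delta e^{-\rho}\big(1-(1-\theta)e^{-\theta(\delta-\rho)}\big)\,d\rho=1-e^{-\theta\delta}.$$
With $\kappa=\theta^2/2$, we therefore have
$$\theta^2+(1-\theta^2)\mathbb E\psi(\delta')=\psi(\delta),\qquad(1-\theta^2)\mathbb Ee^{-\kappa s'}=\frac{1-\theta^2}{(1-\kappa)^2}e^{-\kappa s}\le e^{-\kappa s}.\tag{3.14}$$
Put $K=D+4\varepsilon/\theta^2$ and
$$\Psi(t,s)=K\psi(t-s)+De^{-\kappa s},\qquad N=\sup_{s<t\le\tau}\big(d(t,s)-\Psi(t,s)\big)_+\le D.$$

For $s\le0$ we have $d(t,s)\le D\le\Psi(t,s)$. For $s>0$ we have
$$\Phi\le N+K\psi(\delta')+De^{-\kappa s'}.$$
On $\{\rho_0>s\}$ this holds because $s'<0$. Elsewhere, either $\Phi=0$ or it follows from the definition of $N$. Now average the bound $d(t,s)\le D$ and the bound (3.13) with weights $\theta^2$ and $1-\theta^2$. By (3.14),
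$$d(t,s)\le\theta^2K+(1-\theta^2)\mathbb E\Phi\le\Psi(t,s)+(1-\theta^2)N.$$
Thus $N\le(1-\theta^2)N$. So $N=0$, that is, $d\le\Psi$.

*Step 4: the residual.* Since $\psi(\rho)\le\theta(1+\rho)\le2\theta e^{\rho/2}$ and $\kappa\le1/2$,
$$d(t,t-\rho)\le8re^{\rho/2}\qquad(\tau-1\le t\le\tau,\ \rho\ge0).$$
By (3.10), $\|x(t)-z(t)\|\le\varepsilon+16r\le17r$ on $[\tau-1,\tau]$. On that interval we also have $\|x(t)-x(\tau)\|\le14r$. Integrating the first inequality in (3.9) gives
$$\Big\|\int_{\tau-1}^\tau Ax(t)\,dt\Big\|\le14r+17r+\varepsilon\le32r.$$
The integral differs from $Ax(\tau)=Ax_n$ by at most $\omega(14r)$. This proves (3.8).

For the last assertion, $D$ and $V$ can be chosen independently of $n$ and of all large $m$, and $h,b$ can be chosen to tend to 0 as $m\to\infty$. In (3.8) let $n\to\infty$, then $m\to\infty$, and then $\theta\to0$. ∎

In Hilbert spaces the steps need not vanish. To see this we add a cross term to the energy used in [15], a familiar device for damped systems.

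**Lemma 3.5.** *Let $X$ be a Hilbert space, let $T$ be a pseudocontraction with $A$ $L$-Lipschitz, and let $p\in F(T)$. Put $\mu=2/(L+2)^2$ and, for $x,z\in C$,*
$$E(x,z)=\|x-p\|^2+\|z-p\|^2,\qquad W(x,z)=E(x,z)+\mu\langle x-z,Ax\rangle.$$
*Then $W\ge\frac58E$. If one step of (3.1) with $\alpha\le\mu/4$ leads from $(x,z)$ through $y$ to $(x^+,z^+)$, then*
$$W(x^+,z^+)\le W(x,z)-\tfrac{3\mu}{16}\,\alpha\big(\|x-z\|^2+\|Ay\|^2\big).\tag{3.15}$$

*Proof.* Put $v=x-z$ and $g=Ay$. We have $\mu L\le1/4$, $\|Ax\|\le L\|x-p\|$ and $\|v\|\|x-p\|\le\frac32E$. These give $W\ge\frac58E$.

Expanding squares and using $\langle g,y-p\rangle\ge0$, we obtain
$$E(x^+,z^+)\le E(x,z)-2\alpha(1-\alpha)\|v\|^2+\alpha^2\|g\|^2.\tag{3.16}$$
This inequality does not use the Lipschitz condition or the bound on $\alpha$.

Next, $v^+:=x^+-z^+=(1-2\alpha)v-\alpha g$ and $\|Ax^+-g\|\le L\alpha\|g\|$. Since $x-y=\alpha v$, monotonicity gives $\langle v,g\rangle\le\langle v,Ax\rangle$. Therefore
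$$\langle v^+,Ax^+\rangle\le\langle v,Ax\rangle+\alpha(L+2)\|v\|\|g\|-\alpha(1-L\alpha)\|g\|^2.$$
Multiply by $\mu$, use $\mu(L+2)\|v\|\|g\|\le\|v\|^2+\frac\mu2\|g\|^2$, and add (3.16). This gives
$$W(x^+,z^+)\le W(x,z)-\alpha(1-2\alpha)\|v\|^2-\alpha\big(\tfrac\mu2-\alpha(1+\mu L)\big)\|g\|^2.$$
Both $1-2\alpha$ and $\frac\mu2-\alpha(1+\mu L)$ are at least $3\mu/16$. ∎

Our first theorem does not require a fixed point.

**Theorem 3.6.** *Let $X$ be any Banach space, let $C$ be bounded, and let $T$ be a uniformly continuous pseudocontraction. If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then Algorithm 3.2 satisfies*
$$\|x_k-z_k\|+\|x_k-Tx_k\|\to0.$$
*If $T$ is Lipschitz and $\alpha_k=(k+1)^{-s}$ with $0<s<1$, this quantity is $O(k^{-\nu})$ for every $\nu<\min\{s,(1-s)/2\}$.*

*Proof.* The first assertion is contained in Lemma 3.4.

For the second, fix such a $\nu>0$. Suppose the quantity is $O(k^{-a})$ for some $a\ge0$, as it is for $a=0$. Then $\|Ay_k\|=O(k^{-a})$. Apply Lemma 3.4 with $b=0$ and $m=\lfloor n/2\rfloor$. Here $\tau$ has order $n^{1-s}$ and $\varepsilon=O(n^{-s-a})$. Take $\theta=n^{-a'}$ with $a'=\min\{(s+a)/2,\nu\}$. Since $1-s-2a'>0$, we get $r=O(n^{-a'})$. Thus $a$ can be replaced by $a'$. As $\nu<s$, finitely many repetitions reach $a=\nu$. ∎

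**Theorem 3.7.** *Let Assumption 3.1 hold, and let $\{x_k\}$, $\{z_k\}$ be generated by Algorithm 3.2. Then $x_k-z_k\to0$, and $\lim\|x_k-p\|$ exists for every $p\in F(T)$. In cases (a)–(c), also $x_k-Tx_k\to0$. Moreover:*

1. *If $X$ is reflexive with the Opial property, or uniformly convex with a Fréchet differentiable norm, then both sequences converge weakly to the same fixed point.*
2. *In cases (a)–(c), if $T$ maps bounded sets to relatively compact sets, then both sequences converge strongly to the same fixed point. In cases (a) and (b) this holds in every Banach space.*

*Proof.* Fix $p\in F(T)$.

*Cases (a) and (b).* Give $X\times X$ the norm $(\|x\|^2+\|z\|^2)^{1/2}$. Write $Z_k=(x_k,z_k)$, $P=(p,p)$ and $Z_{k+1}=G_kZ_k$. Put $\varepsilon_k=0$ in case (a) and $\varepsilon_k=\alpha_k\omega(\alpha_k)$ in case (b). The linear map
$$(x,z)\mapsto\big((1-\alpha)x+\alpha z,\ (1-\alpha)z+\alpha x\big)$$
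is nonexpansive, by convexity of the squared norm. With Lemma 2.5 this gives
$$\|G_kZ-G_kZ'\|\le\|Z-Z'\|+K_0\varepsilon_k(1+\|Z-P\|+\|Z'-P\|).\tag{3.17}$$
In particular,
$$1+\|G_kZ-P\|\le(1+K_0\varepsilon_k)(1+\|Z-P\|).\tag{3.18}$$
Since $\sum\varepsilon_k<\infty$, the sequence $\|Z_k-P\|$ converges.

In case (a), apply Lemma 3.3 on the $T$-invariant set $\{w\in C:\|w-p\|\le\|Z_0-P\|\}$. In case (b), apply Lemma 3.4. In both cases $x_k-z_k\to0$ and $Ax_k\to0$. It follows that $\|x_k-p\|$ converges.

*Case (c).* Put $v_k=x_k-z_k$, $g_k=Ay_k$ and $s_k=\|v_k\|+\|Ax_k\|$. We have $\|Ax_k-g_k\|\le L\|v_k\|$, so (3.15) gives $\sum\alpha_ks_k^2<\infty$. Also,
$$v_{k+1}-v_k=-\alpha_k(2v_k+g_k),\qquad x_{k+1}-x_k=-\alpha_k(v_k+g_k).\tag{3.19}$$
Hence $|s_{k+1}^2-s_k^2|\le c\,\alpha_ks_k^2$, with $c$ depending on $L$. So $s_k$ converges, and its limit is 0 because $\sum\alpha_k=\infty$. Since $W(x_k,z_k)$ converges, so does $\|x_k-p\|$.

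*Case (d).* Keep this notation and let $D=\operatorname{diam}C$. By (3.16), $E(x_k,z_k)$ converges and $\sum\alpha_k\|v_k\|^2<\infty$. By (3.19),
$$\big|\|v_{k+1}\|^3-\|v_k\|^3\big|\le9D\alpha_k(\|v_k\|+3D\alpha_k)^2,$$
which is summable. Thus $\|v_k\|$ converges, necessarily to 0, and $\|x_k-p\|$ converges.

For each $k$ choose $n>k$ with $1\le\sum_{j=k}^{n-1}\alpha_j\le2$. Since $z_{j+1}-z_j=\alpha_jv_j$, all the points $x_j,y_j,z_j$ with $k\le j\le n$ are within $o(1)$ of $x_k$. Therefore
$$\sum_{j=k}^{n-1}\alpha_jg_j=x_k+z_k-x_n-z_n\to0.$$
For $w\in C$, monotonicity now gives
$$0\le\sum_{j=k}^{n-1}\alpha_j\langle Aw-g_j,w-y_j\rangle=\Big(\sum_{j=k}^{n-1}\alpha_j\Big)\langle Aw,w-x_k\rangle+o(1).$$
So every weak cluster point $q$ satisfies $\langle Aw,w-q\rangle\ge0$ for all $w\in C$. As in Minty's argument, take $w=q-tAq\in C$ and let $t\downarrow0$. This gives $Aq=0$.

*Proof of 1.* In every case the weak cluster points of $\{x_k\}$ are fixed points, by Lemma 2.3 or by the preceding paragraph. Let $p,q$ be two of them. Under the Opial property, the existence of $\lim\|x_k-p\|$ and $\lim\|x_k-q\|$ forces $p=q$. This covers cases (c) and (d).

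For the remaining spaces we adapt the argument of [18]. Let $G_{n,m}=G_{n-1}\cdots G_m$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $n>m$. By (3.17) and (3.18), uniformly on bounded sets,
$$\|G_{n,m}Z-G_{n,m}Z'\|\le\|Z-Z'\|+o(1).$$
Fix $t\in(0,1)$, and put $Y_k=tZ_k+(1-t)P$ and $\ell=\lim\|Z_k-P\|$. Then
$$\|G_{n,m}Y_m-P\|\le t\ell+o(1),\qquad\|G_{n,m}Y_m-Z_n\|\le(1-t)\ell+o(1).$$
Uniform convexity of $X\times X$ gives $G_{n,m}Y_m-Y_n=o(1)$. Hence
$$\|Y_n-(q,q)\|\le\|Y_m-(q,q)\|+o(1).$$
Since $x_k-z_k\to0$, the sequence $\|p-q+t(x_k-p)\|$ converges for each $t$. By Fréchet differentiability, as $t\downarrow0$,
$$\|p-q+t(x_k-p)\|^2=\|p-q\|^2+2t\langle x_k-p,J(p-q)\rangle+o(t)$$
uniformly in $k$. So $\langle x_k,J(p-q)\rangle$ converges. Evaluating its limit along subsequences tending weakly to $p$ and to $q$ gives $\|p-q\|^2=0$.

*Proof of 2.* A subsequence of $\{Tx_k\}$ converges to some $p\in C$. Since $x_k-Tx_k\to0$, the corresponding subsequence of $\{x_k\}$ converges to $p$, and $p\in F(T)$. As $\lim\|x_k-p\|$ exists, it equals 0. ∎

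**Corollary 3.8.** *Let $C$ be a compact convex subset of any Banach space, and let $T:C\to C$ be a pseudocontraction. Algorithm 3.2 converges in norm to a fixed point in each of the following cases:*

- *$T$ is Hölder continuous and $\alpha_k=1/(k+1)$;*
- *$T$ is Lipschitz and $\alpha_k=(k+1)^{-s}$ with $1/3<s\le1$.*

*Proof.* Schauder's theorem gives $F(T)\ne\emptyset$. The steps $1/(k+1)$ satisfy Assumption 3.1(b) for every Hölder continuous $T$.

Now let $A$ be $L$-Lipschitz and $1/3<s<1$. The first inequality of Lemma 2.5 gives
$$\|Z_{k+1}-P\|\le\|Z_k-P\|+L\alpha_k^2\|Ay_k\|.$$
The last term is summable by Theorem 3.6, because $2s+(1-s)/2>1$. Hence $\lim\|x_k-p\|$ exists for each $p\in F(T)$, and the proof of Theorem 3.7(2) applies. ∎

**Remark 3.9.** Case (a) of Theorem 3.7 contains [15, Theorem 3.3]. The following examples in the Euclidean plane $\mathbb C$ show what cannot be improved.

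(i) *The condition $\sum\alpha_k(1-\alpha_k)=\infty$ is necessary.* Suppose the sum is finite. Take $Tx=e^{i\phi}x$ and $x_0=z_0=1$. Both the mixing step and the relaxation step have least singular value at least $|1-2\alpha_k|$, so
$$\|Z_{k+1}\|\ge\big(1-4\alpha_k(1-\alpha_k)\big)\|Z_k\|.$$
The product of these factors over $k\ge m$ is positive for some $m$. At $\phi=0$ we have $Z_m=(1,1)$, so $Z_m\ne0$ for some small $\phi\neq0$. For this $\phi$, $F(T)=\{0\}$ but $Z_k\not\to0$.

(ii) *The auxiliary sequence is essential.* For the pseudocontraction $Tx=(1-i)x$, iteration (1.2) gives $|x_{k+1}|^2=(1+\alpha_k^2)|x_k|^2$, whatever the steps.

(iii) *The order $L^{-2}$ in case (c) is optimal.* For $Ax=iLx$ and constant $\alpha$, the matrix of (3.1) has determinant $(1-2\alpha)(1-iL\alpha)$. Its modulus exceeds 1 when $\alpha=8/L^2$ and $L$ is large, so some orbit is unbounded.

**Strong convergence.** We now add the anchor. None of the following conditions compares consecutive parameters.

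**Assumption 3.10.** $X$ is uniformly smooth, $F(T)\ne\emptyset$,
$$\sum\beta_k=\infty,\qquad\beta_k=o\big(\gamma_k(1-\gamma_k)\big),$$
and one of the following holds.

- **(a)** $T$ is nonexpansive, and from some index on the parameters are as in case (I) or as in case (II) of Lemma 3.3.
- **(b)** $T$ is a uniformly continuous pseudocontraction, $\gamma_k=\lambda_k=\alpha_k\to0$, and either $\sum\alpha_k\omega(\alpha_k)<\infty$ or $\alpha_k\omega(\alpha_k)=o(\beta_k)$.
- **(c)** $X$ is a Hilbert space, $T$ is a pseudocontraction, $A$ is $L$-Lipschitz, and $\gamma_k=\lambda_k=\alpha_k\le\frac1{2(L+2)^2}$ for all large $k$.

**Algorithm 3.11.** *Relaxed two-sequence Halpern iteration.*

**Initialization:** Choose $u,x_0,z_0\in C$ and $\{\beta_k\},\{\gamma_k\},\{\lambda_k\}\subset[0,1]$.

**Iteration:** For $k\ge0$, compute $(x_{k+1},z_{k+1})$ by (1.4).

Below, $q=Qu$ and $R=\|u-q\|$. The quantities $E_k=E(x_k,z_k)$ and, in case (c), $W_k=W(x_k,z_k)$ are defined by the formulas of Lemma 3.5 with $p=q$. As before, $\varepsilon_k=0$ in case (a) and $\varepsilon_k=\alpha_k\omega(\alpha_k)$ in case (b).

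**Lemma 3.12.** *Under Assumption 3.10, the sequences generated by Algorithm 3.11 are bounded.*

*Proof.* In cases (a) and (b), put $m_k=1+\max\{\|x_k-q\|,\|z_k-q\|\}$. Nonexpansiveness or Lemma 2.5 gives
$$m_{k+1}\le(1+K_0\varepsilon_k)\big((1-\beta_k)m_k+\beta_k(1+R)\big).$$
This proves boundedness if $\sum\varepsilon_k<\infty$. If $\varepsilon_k=o(\beta_k)$, then eventually $K_0\varepsilon_k\le\beta_k/2$, and
$$m_{k+1}\le(1-\beta_k/2)m_k+\tfrac32\beta_k(1+R),$$
which again gives boundedness.

In case (c), put $f_k=\frac14\|x_k-z_k\|\|u-x_k\|$. We have $\tilde x_k-\tilde z_k=(1-\beta_k)(x_k-z_k)$ and $\mu L\le1/4$, so
$$W(\tilde x_k,\tilde z_k)\le E(\tilde x_k,\tilde z_k)+(1-\beta_k)(W_k-E_k)+\beta_kf_k.\tag{3.20}$$
Moreover, $E(\tilde x_k,\tilde z_k)\le(1-\beta_k)E_k+2\beta_kR^2$ and
$$f_k\le\tfrac38E_k+\tfrac14R\sqrt{2E_k}\le\tfrac12E_k+R^2\le\tfrac45W_k+R^2.$$
By (3.15), $W_{k+1}\le(1-\beta_k/5)W_k+3\beta_kR^2$ for large $k$. Hence $W_k$, and with it $E_k$, is bounded. ∎

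**Theorem 3.13.** *Under Assumption 3.10, the sequences $\{x_k\}$ and $\{z_k\}$ generated by Algorithm 3.11 converge strongly to $Qu$. In a Hilbert space the limit is $P_{F(T)}u$.*

*Proof.* By (2.1),
$$E(\tilde x_k,\tilde z_k)\le(1-\beta_k)E_k+\beta_kh_k,\qquad h_k:=2\big\langle u-q,\ J(\tilde x_k-q)+J(\tilde z_k-q)\big\rangle.\tag{3.21}$$

*Cases (a) and (b).* We first show that
$$x_k-z_k\to0,\qquad Ax_k\to0.\tag{3.22}$$
In case (b) this follows from Lemmas 3.12 and 3.4.

In case (a), intersect $C$ with a closed ball about $q$ containing $u$ and the iterates. The resulting set is $T$-invariant; let $D$ be its diameter. The assumptions imply $\sum\gamma_k(1-\gamma_k)=\infty$. Fix $t>0$. For large $n$ choose $m<n$ with
$$t\le\sum_{k=m}^{n-1}\gamma_k(1-\gamma_k)\le t+1.$$
As $n\to\infty$, we have $m\to\infty$ and $\sum_{k=m}^{n-1}\beta_k\to0$.

Restart the iteration from $(x_m,z_m)$ with the anchor weights set to zero. Its steps are nonexpansive in the maximum norm of $X\times X$, while anchoring moves a pair by at most $D\beta_k$. So at index $n$ the restarted pair is within $D\sum_{k=m}^{n-1}\beta_k$ of $(x_n,z_n)$. Lemma 3.3 therefore gives
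$$\limsup_{n\to\infty}\big(\|x_n-z_n\|+\|Ax_n\|\big)\le cD/\sqrt t.$$
Letting $t\to\infty$ proves (3.22).

Since $\beta_k\to0$ and $A$ is uniformly continuous, $A\tilde x_k\to0$ and $A\tilde z_k\to0$. Lemma 2.4 gives $\limsup h_k\le0$. By convexity,
$$\|y_k-q\|^2+\|z_{k+1}-q\|^2\le E(\tilde x_k,\tilde z_k).$$
Combining this with Lemma 2.5 (or nonexpansiveness), boundedness and (3.21), we find a constant $K_1$ such that
$$E_{k+1}\le(1-\beta_k)E_k+\beta_kh_k+K_1\varepsilon_k.$$
The last term is summable or $o(\beta_k)$. Lemma 2.2 gives $E_k\to0$.

*Case (c).* Put $r_k=\|\tilde x_k-\tilde z_k\|^2+\|Ay_k\|^2$. By (3.15), (3.20) and (3.21), for large $k$,
$$W_{k+1}\le(1-\beta_k)W_k+\beta_k(h_k+f_k)-\tfrac{3\mu}{16}\alpha_kr_k.\tag{3.23}$$
The sequence $h_k+f_k$ is bounded. Along any subsequence with $r_k\to0$, we have $f_k\to0$, and $\limsup h_k\le0$ by Lemma 2.4.

It follows that for each $\eta>0$ there is $K_\eta$ such that $h_k+f_k\le\eta+K_\eta r_k$ for all large $k$. Otherwise there would be $k_i\to\infty$ with $h_{k_i}+f_{k_i}>\eta+i\,r_{k_i}$. This forces $r_{k_i}\to0$ and contradicts the preceding paragraph.

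Since $\beta_k=o(\alpha_k)$, (3.23) now gives $W_{k+1}\le(1-\beta_k)W_k+\beta_k\eta$ for all large $k$. Hence $\limsup W_k\le\eta$. As $\eta$ is arbitrary and $E_k\le\frac85W_k$, we conclude that $E_k\to0$. ∎

**Remark 3.14.** In case (II), the condition $\beta_k=o(\gamma_k(1-\gamma_k))$ says just that $\beta_k\to0$. So Theorem 3.13 contains [15, Theorem 3.7] and extends it to all uniformly smooth spaces.

For a Lipschitz pseudocontraction, write $\beta_k=\alpha_k\theta_k$. Case (b) then applies whenever $\theta_k\to0$, $\sum\alpha_k\theta_k=\infty$ and $\alpha_k=o(\theta_k)$. The variation condition imposed on (1.3) in [6] is not needed. In a Hilbert space, case (c) allows a small constant step, with only $\beta_k\to0$ and $\sum\beta_k=\infty$.

## 4. CONCLUSION

The auxiliary sequence of Ogwo, Iyiola and Shehu gives their scheme a wider range than the K-M iteration. With vanishing, nonsummable steps it produces approximate fixed points of every uniformly continuous pseudocontraction of a bounded closed convex set in any Banach space. With an additional summability condition it converges in norm on compact convex sets. Its anchored form converges strongly in uniformly smooth spaces under Assumption 3.10, which places no restriction on the variation of the parameters.

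We have not shown that the summability condition in Assumption 3.1(b), or the exponent $1/3$ in Corollary 3.8, is optimal, and we have not tried to optimize the constant in (3.2). These questions are left for future work.
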